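# Safe Innovation: A Characterization of When Calibrated Models Must Hallucinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Vempala (STOC 2024) proved that calibrated language models must hallucinate on arbitrary facts. Das and Srivastava (2026) showed that, in the same setting, going beyond the training data at all leads to hallucination with high probability. Both results assume that the corpus gives essentially no indication of which unseen statements are true. This leaves the general question open: when facts have structure, which structures allow calibration without hallucination?

We answer this question for every class of possible fact sets, with no sparsity or regularity assumption. The answer is a scale-sensitive combinatorial parameter $d_\gamma$, which we call the *substitution dimension*. With at most $d_\gamma/20$ training statements, every model with miscalibration below $1/4$ hallucinates at rate $\Omega(\gamma)$ in the worst case. With $O((d_\gamma+1)\log^2(1/\gamma)/\varepsilon)$ statements, a single model has miscalibration at most $\varepsilon$ and hallucination rate $O(\gamma\log(1/\gamma))$ on every source. We deduce an all-or-nothing law: if hallucination can be driven to zero while miscalibration stays bounded away from one, then both can be driven to zero. We also show that, for classes of bounded VC dimension, any model can be made to hallucinate rarely at a vanishing cost in calibration.

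## 1 Introduction

A language model is expected to say things that are absent from its training data, and it is expected to say only true things. The statistical theory of hallucination asks when these demands conflict.

Kalai and Vempala (2024) gave a framework for this question. An unknown distribution over statements is drawn from a meta-distribution, its support is the set of facts, and a model is trained on independent samples from it. They proved that a calibrated model hallucinates at roughly the rate of the *missing mass*, the probability of the facts absent from the corpus. Das and Srivastava (2026) then asked for the weakest property of a model that forces hallucination. Their answer is *innovation*: giving positive probability to unseen statements.

Both works rely on the *Regular Facts* assumption, or a bounded relaxation of it, which says that all unseen statements are equally likely to be true given the corpus. This excludes grammar, arithmetic, and every other domain in which examples are evidence about unseen statements. Kalai and Vempala suggest that there is no statistical reason to hallucinate on such systematic facts. Das and Srivastava ask how far their connection between innovation and hallucination survives when its assumptions fail. Neither work locates the boundary between structure that prevents hallucination and structure that does not.

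**Contributions.** We locate this boundary. We describe structure by an arbitrary class $\mathcal C$ of possible fact sets, and we leave the frequencies of the facts unrestricted. In Section 3 we define *safe innovation* and the substitution dimension. Our qualitative result (Theorem 3.7) is the following equivalence.

$$
\begin{aligned}
&\text{Substitution dimension bounded at every scale}\\
\iff\;&\text{Vanishing hallucination and vanishing miscalibration}\\
\iff\;&\text{Vanishing hallucination and miscalibration bounded away from }1.
\end{aligned}
$$

Section 4 gives the quantitative form. For every individual class, the optimal hallucination rate of a calibrated model trained on $n$ statements is the scale $\gamma$ at which $d_\gamma$ reaches $n$, up to logarithmic factors in the rate and the corpus size. The bounds depend neither on the number of statements nor on how rare the facts are among them.

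The upper bound is the harder direction. A learner sees no false statements, so it cannot test whether it hallucinates. Its error is also measured relative to the size of its own output, and the right size is unknown. We show that, for any set of candidate statements, either a constant fraction can be safely generated, or half can be discarded while losing little probability under the source. Iterating this alternative gives the model.

Section 5 treats systematic facts. If $\mathcal C$ has bounded VC dimension, then every model can be repaired so that it rarely hallucinates and nearly keeps its calibration. Bounded VC dimension is not necessary in general. It becomes necessary if the guarantee must hold however the facts are phrased.

**Related Work.** The closest positive result is due to Wu, Grama and Szpankowski (2025). They introduced classes of fact sets into this problem and showed that finite VC dimension permits a rarely hallucinating model that is as informative as the source, for example in entropy. We take from them the idea of requiring low hallucination against every consistent fact set. Their guarantee does not include calibration, and their matching lower bound concerns particular hard classes. Kalai et al. (2025) extend the Kalai–Vempala lower bound to prompts. Guo and Li (2026) and Xu et al. (2026) give information-theoretic accounts of hallucination.

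Learning from positive examples with no false positives goes back to Natarajan (1987). Lee, Mehrotra and Zampetakis (2026) obtain additive error guarantees for VC classes under a smoothness assumption. Relative error is studied by De, Diakonikolas and Servedio (2015), Cohen et al. (2024), and Kalavasis, Li and Zampetakis (2026), for examples that are uniform on the target set. Repeatedly shrinking a candidate set is an idea that appears in the algorithms of Lee et al. and of Kalavasis, Li and Zampetakis.

Generation in the limit (Kleinberg and Mullainathan, 2024) has its own trade-offs and characterizations (Kalavasis, Mehrotra and Velegkas, 2025; Li et al., 2026). These concern validity and breadth on infinite languages, and do not determine the rate studied here.

Our dimension adapts the pseudo-cubes of multiclass and list learning (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022; Charikar and Pabbaraju, 2023). The upper bound uses the density theorem of Pabbaraju (2026), which builds on Hanneke et al. (2026), and the leave-one-out argument of Haussler, Littlestone and Warmuth (1994).

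## 2 The Kalai–Vempala Framework with Structured Facts

Let $\Omega$ be a finite set of statements, and let $\mathcal C$ be a nonempty class of nonempty subsets of $\Omega$. A *source over $\mathcal C$* is a distribution $p$ whose support $F$ belongs to $\mathcal C$. The elements of $F$ are *facts*, and those of $H=\Omega\setminus F$ are *hallucinations*. A *meta-distribution over $\mathcal C$* is a distribution on such sources.

The corpus is $X\sim p^{\times n}$, where $n\ge1$. Its set of entries is $O$, and $U=\Omega\setminus O$. A *model* maps $X$ to a distribution $g$ on $\Omega$. Its *hallucination rate* is $g(H)$ and its *innovation rate* is $g(U)$. Models may know $\mathcal C$ and may be randomized.

**Notation.** For $w,q:\Omega\to\mathbb R$, write $w(R)=\sum_{y\in R}w(y)$ and $\langle w,q\rangle=\sum_y w(y)q(y)$. The uniform distribution on $S$ is $u_S$. For a tuple $x$ of statements, $x_{-i}$ omits the $i$th entry, and

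$$V(x)=\{F\in\mathcal C: F\text{ contains every entry of }x\}.$$

The tuple is *consistent* if $V(x)\ne\emptyset$. The letter $C$ denotes absolute constants, which may differ between occurrences.

**(Mis)calibration.** We use the Kalai–Vempala definition, as do Das and Srivastava. Let $\mathcal B_g$ be the partition of $\Omega$ into level sets of $g$, and let $p^{\mathcal B_g}$ be obtained by averaging $p$ within each cell. Then

$$\operatorname{Mis}(g,p)=\|g-p^{\mathcal B_g}\|_{\rm TV}=\sum_{B\in\mathcal B_g}(p(B)-g(B))_+ .$$

The last expression gives three facts:

$$\operatorname{Mis}(g,p)\ge p(B)-g(B)\quad\text{if $B$ is a union of level sets of }g, \tag{1}$$

$$\operatorname{Mis}(g,p)\le\sum_{B\in\Pi}(p(B)-g(B))_+\quad\text{if $g$ is constant on each cell of a partition }\Pi, \tag{2}$$

$$\operatorname{Mis}(u_S,p)=p(\Omega\setminus S). \tag{3}$$

For a uniform output $u_S$, the hallucination rate is therefore one minus the precision of $S$, and the miscalibration is one minus its recall. Either can be made zero by itself, using $u_O$ or $u_\Omega$.

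## 3 Safe Innovation and Hallucination

We first measure how much of a set of statements a model can afford to generate after seeing a corpus. A *weighting* is a function $w:\Omega\to[0,1]$, which we view as a fractional set.

**Definition 3.1 (Safe innovation).** A weighting $w$ is *$\gamma$-safe given* a consistent tuple $x$ if

$$w(\Omega\setminus F)\le\gamma\, w(\Omega)\qquad\text{for every }F\in V(x).$$

The *capacity* of $R\subseteq\Omega$ is

$$\operatorname{cap}_\gamma(R\mid x)=\max\{w(R): w\text{ is $\gamma$-safe given }x\}.$$

Capacity is the value of a linear program. It cannot decrease when $R$ grows or when entries are added to $x$. The indicator of the entries of $x$ is always safe.

Suppose that there are at most $K$ facts and that Regular Facts holds. Averaging the safety condition over the posterior gives $(1-K/|U|)\,w(U)\le\gamma\,w(\Omega)$. Safe weightings then hardly innovate, as Das and Srivastava found for models. For other classes, a safe weighting can lie almost entirely on $U$.

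**Definition 3.2 (Substitution dimension).** Let $\gamma,\theta\in(0,1/2]$, and let $\mathcal X\subseteq\Omega^d$ be a nonempty set of consistent tuples. The *substitutes* for the $i$th entry of $x\in\mathcal X$ are

$$N_i(x)=\{y:(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_d)\in\mathcal X\}.$$

We call $\mathcal X$ a *$(\gamma,\theta)$-cube of order $d$* if

$$\operatorname{cap}_\gamma(N_i(x)\mid x_{-i})<\theta\,|N_i(x)|\qquad\text{for all }x\in\mathcal X,\ i\in[d].$$

The *substitution dimension* $d_{\gamma,\theta}(\mathcal C)$ is the largest order of such a cube, or zero if there is none. We write $d_\gamma=d_{\gamma,1/2}$.

Thus, when any one statement of a corpus in the cube is hidden, most of its possible replacements cannot be safely generated from the rest.

Every cube contains a tuple with distinct entries, so the dimension is at most $|\Omega|$. To see this, take $x\in\mathcal X$ with as many distinct entries as possible. Each $N_i(x)$ contains a statement absent from $x_{-i}$, since otherwise it would have full capacity. If $x_i$ were repeated, substituting that statement would increase the number of distinct entries.

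### 3.1 Calibrated Models and Safe Weightings

The next two lemmas let us pass between models and weightings.

**Lemma 3.3 (From models to weightings).** For every distribution $g$ and $\beta\in(0,1)$, there are a weighting $w$ and a set $\operatorname{Low}(g)$ of the form $\{y:g(y)<\tau\}$ such that

$$g(\operatorname{Low}(g))\le\beta,\qquad w=1\text{ outside }\operatorname{Low}(g),\qquad w(y)\le \frac{w(\Omega)}{\beta}\,g(y)\ \text{ for all }y.$$

*Proof.* Let $\tau$ be the least value of $g$ for which $g(\{y:g(y)\le\tau\})>\beta$. Then $\tau>0$. Put $w=\min(1,g/\tau)$. The first two claims are immediate. The third follows from $w\le g/\tau$ and $w(\Omega)>\beta/\tau$. ∎

**Lemma 3.4 (From weightings to models).** Let $w(\Omega)>0$. Form $P$ by including each $y$ independently with probability $w(y)$, and let $g=u_{P\cup O}$. For every set $H$ disjoint from $O$ and every distribution $p$,

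$$\mathbb E\,g(H)\le \frac{2w(H)}{w(\Omega)},\qquad \mathbb E\operatorname{Mis}(g,p)\le\langle p,1-w\rangle .$$

*Proof.* The second bound follows from (3). For the first, observe that

$$\mathbb E\frac1{1+|P|}=\int_0^1\mathbb E\,t^{|P|}\,dt\le\int_0^1e^{-(1-t)w(\Omega)}\,dt\le\frac1{w(\Omega)}.$$

We have $g(H)\le\sum_{y\in H}\mathbf 1[y\in P]/(1+|P\setminus\{y\}|)$. In each term the numerator and denominator are independent, and the denominator is at least $(1+|P|)/2$. The term therefore has expectation at most $2w(y)/w(\Omega)$. ∎

These lemmas already give a criterion for a known meta-distribution. Put $q(y)=\Pr[y\in H\mid X]$ and $\bar p(y)=\mathbb E[p(y)\mid X]$. Let $\kappa_\gamma(X)$ be the minimum of $\langle\bar p,1-w\rangle$ over weightings with $\langle w,q\rangle\le\gamma w(\Omega)$.

**Proposition 3.5 (A known meta-distribution).** Some model satisfies $\mathbb E[g(H)\mid X]\le2\gamma$ and $\mathbb E[\operatorname{Mis}(g,p)\mid X]\le\kappa_\gamma(X)$. Conversely, for $\beta\in(0,1)$, every $g$ determined by $X$ with $\mathbb E[g(H)\mid X]\le\beta\gamma$ satisfies $\mathbb E[\operatorname{Mis}(g,p)\mid X]\ge\kappa_\gamma(X)-\beta$.

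*Proof.* A minimizing $w$ may be taken to equal one on $O$, and Lemma 3.4 gives the first claim. For the second, the weighting of Lemma 3.3 is feasible, so $\bar p(\operatorname{Low}(g))\ge\kappa_\gamma(X)$. Now use (1). ∎

This criterion requires the posterior. It does not tell us which structures make $\kappa_\gamma$ small, or how much data is needed. The substitution dimension answers both questions.

### 3.2 The Characterization

**Example 3.6.** The following claims hold for all $\gamma\in(0,1/2]$ and are proved in Appendix A.

1. *Arbitrary facts.* Let $\mathcal C$ consist of all nonempty sets of size at most $K$, where $|\Omega|>4K$. Then $d_\gamma=K$.
2. *Innovation is not enough.* Add a fixed set $G$ of $K$ statements to each of these sets, and assume $|\Omega|>8K$. The model $u_G$ never hallucinates, and it innovates whenever $n<K$. Nevertheless $d_\gamma\ge K$.
3. *Rules with sparse exceptions.* Let $\Omega=[r]$ with $r\ge2$. Let $\mathcal C$ consist of the nonempty sets $[m]\setminus E$, where $m\le r$ and $|E\cap[k]|\le\sqrt k$ for all $k$. The VC dimension is at least $\lfloor\sqrt r\rfloor$, but $d_\gamma\le\gamma^{-2}$.

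On one finite statement space, a large enough corpus can simply be memorized. The qualitative question therefore concerns a family $\mathfrak F$ of classes, such as one class for each context length, and asks for a corpus size that works throughout the family.

**Theorem 3.7 (Characterization).** For every family $\mathfrak F$, the following are equivalent.

1. For every $\gamma\in(0,1/2]$, we have $\sup_{\mathcal C\in\mathfrak F}d_\gamma(\mathcal C)<\infty$.
2. For every $\varepsilon>0$ there is an $n$ such that each $\mathcal C\in\mathfrak F$ admits a model with $\mathbb E\,g(H)\le\varepsilon$ and $\mathbb E\operatorname{Mis}(g,p)\le\varepsilon$ for all sources $p$ over $\mathcal C$.
3. Condition 2 holds with models that always output a uniform distribution on a set.
4. There is an $\alpha\in(0,1)$ with the following property. For every $\varepsilon>0$ there is an $n$ such that, for each $\mathcal C\in\mathfrak F$ and each meta-distribution over $\mathcal C$, some model has $\mathbb E\,g(H)\le\varepsilon$ and $\mathbb E\operatorname{Mis}(g,p)\le\alpha$.

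The model in condition 4 may know the meta-distribution. So if the dimension is unbounded at one scale, even a tolerance of $0.99$ for miscalibration leaves a positive worst-case hallucination rate that no corpus size removes. We prove the theorem in Section 4.3.

## 4 Bounds on Hallucination Rate via Substitution Dimension

Fix $\mathcal C$ and $\gamma,\theta\in(0,1/2]$. Write $d=d_{\gamma,\theta}(\mathcal C)$ and $\operatorname{cap}=\operatorname{cap}_\gamma$.

### 4.1 A Lower Bound

**Theorem 4.1 (Large dimension forces hallucination).** Let $\beta\in(0,1/5]$ and $1\le n\le\beta d$. There is a meta-distribution over $\mathcal C$ under which every model satisfies

$$\mathbb E\,g(H)\le\beta^3\gamma/2\quad\Longrightarrow\quad\mathbb E\operatorname{Mis}(g,p)\ge1-\theta-5\beta .$$

The corpus will look the same in two scenarios. In the first, generating the substitutes for a hidden statement causes hallucination. In the second, omitting them causes miscalibration. We begin by finding one distribution over fact sets that penalizes every way of covering the substitutes.

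**Lemma 4.2.** Suppose $\operatorname{cap}(N\mid z)<\theta|N|$. There is a distribution $Q$ on $V(z)$ such that, with $q(y)=\Pr_{F\sim Q}[y\notin F]$, every weighting satisfies

$$\langle w,q\rangle\le\gamma\,w(\Omega)\quad\Longrightarrow\quad w(N)<\theta|N|.$$

*Proof.* The weightings with $w(N)\ge\theta|N|$ form a nonempty compact convex set. None of them is safe, so $\max_{F\in V(z)}[w(\Omega\setminus F)-\gamma w(\Omega)]$ has a positive minimum on this set. By the minimax theorem, some $Q$ makes $\langle w,q\rangle-\gamma w(\Omega)$ positive throughout the set. ∎

*Proof of Theorem 4.1.* We first construct a random pair $(F,p)$ with $\operatorname{supp}(p)\subseteq F\in\mathcal C$, and take $H=\Omega\setminus F$. We make the support equal to $F$ at the end.

Let $\mathcal X$ be a cube of order $d$, noting that $d\ge5$. Draw $x\in\mathcal X$ and $i\in[d]$ independently and uniformly, and put $e=(i,x_{-i})$. The set $N_e=N_i(x)$ depends only on $e$, and given $e$ the statement $x_i$ is uniform on $N_e$. Let $Q_e$ and $q_e$ be given by Lemma 4.2 for $N_e$ and $x_{-i}$. Independently choose a scenario.

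- **Scenario I**, with probability $\beta$: $p$ is the empirical distribution of $x_{-i}$, and $F\sim Q_e$.
- **Scenario II**, with probability $1-\beta$: $p$ is the empirical distribution of $x$, and $F$ is a fixed member of $V(x)$.

Let $g^\circ$ be the output of the model on $n$ independent draws from the empirical distribution of $x_{-i}$. Given $e$, it is independent of both $x_i$ and the draw from $Q_e$.

Suppose that $\mathbb E\,g(H)\le\beta^3\gamma$. The expected hallucination rate in Scenario I is $\mathbb E\langle g^\circ,q_e\rangle$, which is therefore at most $\beta^2\gamma$. By Markov's inequality, $\langle g^\circ,q_e\rangle\le\beta\gamma$ with probability at least $1-\beta$.

On this event, the weighting that Lemma 3.3 associates with $g^\circ$ satisfies $\langle w,q_e\rangle\le\gamma w(\Omega)$. Lemma 4.2 then gives $|N_e\setminus\operatorname{Low}(g^\circ)|\le w(N_e)<\theta|N_e|$. Hence

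$$\Pr[x_i\in\operatorname{Low}(g^\circ)]\ge(1-\beta)(1-\theta).$$

In Scenario II, generate the corpus by drawing $n$ uniform positions of $x$. The triple $(x,p,g)$ is independent of $i$, so $\mathbb E\,p(\operatorname{Low}(g))=\Pr[x_i\in\operatorname{Low}(g)]$. The event that position $i$ is never drawn is independent of $(x,i)$ and has probability at least $1-n/d\ge1-\beta$. Conditioned on it, $(x,i,g)$ has the law of $(x,i,g^\circ)$. Using (1) and the probability of Scenario II, we obtain

$$\mathbb E\operatorname{Mis}(g,p)\ge(1-\beta)\big[(1-\beta)^2(1-\theta)-\beta\big]\ge1-\theta-4\beta .$$

Finally, replace $p$ by $(1-\xi)p+\xi u_F$, where $\xi=\beta^3\gamma/(2n+2)$. Its support is now $F$. The law of the corpus changes by at most $n\xi$ in total variation, and $\operatorname{Mis}(g,p)$ changes by at most $\xi$ for each fixed $g$. Both expectations therefore change by at most $\beta^3\gamma/2\le\beta$, which proves the theorem. ∎

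### 4.2 A Nearly Matching Upper Bound

**Theorem 4.3 (Small dimension permits calibration).** Let $\Lambda=\ln(1/(\gamma\theta))$. For every $n\ge1$ there is a model, always outputting a uniform distribution on a set, with the following properties.

1. For every consistent corpus $X$ and every $F\in V(X)$,
$$\mathbb E\,g(\Omega\setminus F)\le C\theta^{-2}\Lambda\,\gamma ,$$
where the expectation is only over the model's coins.
2. For every source $p$ over $\mathcal C$,
$$\mathbb E\operatorname{Mis}(g,p)\le C\theta^{-2}\Lambda^2\,\frac{d+1}{n}.$$

We need one result from list learning. A *line in direction $i$* of a set $W\subseteq R^k$ is a maximal nonempty subset whose members agree outside coordinate $i$.

**Lemma 4.4 (Pabbaraju, 2026, building on Hanneke et al., 2026).** Let $R$ be finite, let $W\subseteq R^k$, and let $\ell\ge1$ and $d\ge0$ be integers. Suppose that every nonempty subset of every projection of $W$ onto $d+1$ coordinates has a line with at most $\ell$ points. Then each line of $W$ can select at most $\ell$ of its points so that every point of $W$ is selected by all but at most $d$ of its $k$ lines.

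Appendix A includes a proof. We use the lemma to show that the source's mass on any set $R$ can be captured by a list whose size is comparable to the capacity of $R$. The capacity may grow enormously with one new example, so the list size must also be learned.

**Lemma 4.5 (Short lists).** For every $R\subseteq\Omega$ and $m\ge0$, there is a rule assigning a set $L(R,Y)\subseteq R$ to each consistent tuple $Y$ of length $2m$ such that

$$|L(R,Y)|\le\frac8\theta\operatorname{cap}(R\mid Y)$$

and, for every source $p$ over $\mathcal C$,

$$\mathbb E_{Y\sim p^{\times 2m}}\;p\big(R\setminus L(R,Y)\big)\le\frac{2d+1}{m+1}.$$

*Proof.* **Step 1: lists of a fixed size.** For $k\ge1$ and $\ell\in\{1,2,4,\dots\}$, let

$$W_{k,\ell}=\{z\in R^k: z\text{ is consistent and }\operatorname{cap}(R\mid z)\le\theta\ell\}.$$

This set satisfies the hypothesis of Lemma 4.4. Otherwise, a projection onto $d+1$ coordinates would contain a nonempty set $\mathcal X$ all of whose lines have more than $\ell$ points. Each $x\in\mathcal X$ extends to some $z\in W_{k,\ell}$, so monotonicity of capacity gives

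$$\operatorname{cap}(N_i(x)\mid x_{-i})\le\operatorname{cap}(R\mid z)\le\theta\ell<\theta|N_i(x)|.$$

Then $\mathcal X$ would be a cube of order $d+1$, contrary to the definition of $d$.

Apply Lemma 4.4, and consider the indicator that $z$ is selected by its line in direction $i$. Since $W_{k,\ell}$ is invariant under permutations of coordinates, we may average this indicator over all such permutations. The result $\lambda(z,i)\in[0,1]$ depends only on $z_i$ and the multiset $z_{-i}$. It sums to at most $\ell$ along each line in direction $i$, and $\sum_i(1-\lambda(z,i))\le d$ for each $z$.

For a multiset $Z$ of $k-1$ elements of $R$, define

$$L_\ell(Z)=\{y\in R:(Z,y)\in W_{k,\ell}\text{ and }\lambda((Z,y),k)\ge1/2\}.$$

Then $|L_\ell(Z)|\le2\ell$, and

$$\#\{i:z_i\notin L_\ell(z_{-i})\}\le2d\qquad\text{for every }z\in W_{k,\ell}. \tag{4}$$

**Step 2: choosing the size.** For a nonempty consistent tuple $z$ with entries in $R$, let $\ell(z)$ be the least power of two that is at least $\operatorname{cap}(R\mid z)/\theta$. This capacity is at least one, so $\ell(z)\le2\operatorname{cap}(R\mid z)/\theta$.

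Split $Y$ into halves $Y'$ and $Y''$, and let $Z$ be the multiset of entries of $Y'$ that lie in $R$. Put $s(y)=\ell((Z,y))$ for $y\in R$ with $(Z,y)$ consistent, and $s(y)=0$ otherwise. Let $s^*$ be the maximum of $s$ on $Y''$, or zero if $m=0$. Define

$$L(R,Y)=\bigcup_{\ell\le s^*}L_\ell(Z),$$

where $\ell$ ranges over powers of two. Its size is at most $4s^*\le8\operatorname{cap}(R\mid Y)/\theta$.

**Step 3: the mass that is lost.** Let $y\sim p$ be a fresh sample. If $y\in R\setminus L(R,Y)$, then one of two events occurs.

The first is $s(y)>s^*$. Given $Y'$, the point $y$ and the $m$ entries of $Y''$ are exchangeable, so this has probability at most $1/(m+1)$.

The second is that $y\in R$ and $y\notin L_{s(y)}(Z)$. Condition on the multiset of the $m+1$ points $(Y',y)$, and let $z$ consist of the $k$ of them that lie in $R$. If $k=0$, the event cannot occur. Otherwise $z\in W_{k,\ell(z)}$, and $s(y)=\ell(z)$ whichever entry of $z$ plays the role of $y$. By (4), at most $2d$ of the $m+1$ equally likely choices for $y$ cause the event.

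Adding the two probabilities proves the lemma. ∎

*Proof of Theorem 4.3.* Set

$$T=\Big\lceil\frac{32}\theta\ln\frac8{\gamma\theta}\Big\rceil,\qquad m=\Big\lfloor\frac n{2(T+1)}\Big\rfloor,\qquad M=\operatorname{cap}(\Omega\mid X)\ge1 .$$

Take disjoint blocks $Y_0,\dots,Y_T$ of $2m$ entries from the corpus. Start with $R_0=L(\Omega,Y_0)$, so that $|R_0|\le8M/\theta$. In round $t=1,\dots,T$, write $R=R_{t-1}$ and proceed as follows.

**Case 1: $\operatorname{cap}(R\mid Y_t)\le\theta|R|/16$.** Shrink the list by setting $R_t=L(R,Y_t)$, and put $A_t=\emptyset$. Lemma 4.5 gives $|R_t|\le|R|/2$.

**Case 2: $\operatorname{cap}(R\mid Y_t)>\theta|R|/16$.** Using only $R$ and $Y_t$, choose a weighting $w_t$ that is $\gamma$-safe given $Y_t$ and has $w_t(R)>\theta|R|/16$. Accept the set

$$A_t=\{y\in R:w_t(y)\ge\theta/32\},$$

and put $R_t=R\setminus A_t$. Since $w_t(R)\le|A_t|+\theta|R|/32$, we have $|A_t|\ge\theta|R|/32$.

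In both cases $|R_t|\le(1-\theta/32)|R_{t-1}|$. The choice of $T$ therefore gives $|R_T|\le\gamma M$.

Let $S=R_T\cup A_1\cup\dots\cup A_T$. Let $w^*$ be $\gamma$-safe given $X$ with $w^*(\Omega)=M$, and put $w=\max(w^*,\mathbf 1_S)$. The model outputs the distribution obtained from $w$ by Lemma 3.4.

*Hallucination.* Fix $F\in V(X)$. Each $w_t$ is also $\gamma$-safe given $X$, so $w_t(\Omega)\le M$ and

$$|A_t\setminus F|\le\frac{32}\theta\,w_t(\Omega\setminus F)\le\frac{32}\theta\,\gamma M .$$

Adding the contributions of $R_T$ and $w^*$ gives $w(\Omega\setminus F)\le(2+32T/\theta)\gamma M$. Since $w(\Omega)\ge M$, Lemma 3.4 yields $\mathbb E\,g(\Omega\setminus F)\le(4+64T/\theta)\gamma$.

*Miscalibration.* A statement outside $S$ was discarded at the start or in a round of Case 1. Thus

$$\Omega\setminus S\ \subseteq\ \big(\Omega\setminus L(\Omega,Y_0)\big)\cup\bigcup_{t=1}^T\big(R_{t-1}\setminus L(R_{t-1},Y_t)\big).$$

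We include every round in this union, so we never condition on which case occurred. The set $R_{t-1}$ is independent of $Y_t$. Lemmas 3.4 and 4.5 now give

$$\mathbb E\operatorname{Mis}(g,p)\le\mathbb E\,p(\Omega\setminus S)\le\frac{(T+1)(2d+1)}{m+1}\le\frac{2(T+1)^2(2d+1)}n .$$

Both claims follow from $T=O(\Lambda/\theta)$. ∎

### 4.3 Proof of the Characterization

Let $h_n(\mathcal C,\alpha)$ be the infimum of those $h$ for which some model has $\mathbb E\,g(H)\le h$ and $\mathbb E\operatorname{Mis}(g,p)\le\alpha$ on every source over $\mathcal C$. Taking $\theta=1/2$ and $\beta=1/20$ in the two theorems gives the following.

**Corollary 4.6 (The optimal hallucination rate).** For every class $\mathcal C$, every $\gamma\in(0,1/2]$, and every $\alpha\in(0,1/4)$,

$$
\begin{aligned}
n\le d_\gamma/20&\quad\Longrightarrow\quad h_n(\mathcal C,\alpha)\ge\gamma/16000,\\
n\ge C(d_\gamma+1)\ln^2(1/\gamma)/\alpha&\quad\Longrightarrow\quad h_n(\mathcal C,\alpha)\le C\gamma\ln(1/\gamma).
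\end{aligned}
$$

*Proof of Theorem 3.7.* Theorem 4.3 gives $1\Rightarrow3$: first choose $\gamma$ small, and then choose $n$ large. The implications $3\Rightarrow2\Rightarrow4$ are immediate.

For $2\Rightarrow1$, apply condition 2 with $\varepsilon<\gamma/16000$. Corollary 4.6 gives $d_\gamma<20n$ throughout $\mathfrak F$.

It remains to prove $4\Rightarrow3$. Take $\theta=\beta=(1-\alpha)/7$, so that $1-\theta-5\beta>\alpha$. For any $\gamma$, apply condition 4 with $\varepsilon=\beta^3\gamma/2$. Theorem 4.1 forces $d_{\gamma,\theta}<n/\beta$ throughout $\mathfrak F$. Since $\theta$ is fixed and $\gamma$ is arbitrary, Theorem 4.3 gives condition 3. ∎

For uniform outputs, the rate $d/n$ in Theorem 4.3 is also necessary. The dimension thus determines the trade-off between precision and recall up to logarithmic factors. The proof is in Appendix A.

**Proposition 4.7.** Suppose $n\ge d_\gamma\ge2$. Under some meta-distribution over $\mathcal C$, every model with uniform outputs and $\mathbb E\,g(H)\le\gamma/5$ has $\mathbb E\operatorname{Mis}(g,p)\ge(d_\gamma-1)/(33n)$.

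## 5 From Missing Mass to Contested Mass

The model of Theorem 4.3 is built from scratch. A trainer may instead have a good predictor $\mu$ and wish to remove its hallucinations. The cost of doing so is controlled by the *contested mass*

$$\eta(X,p)=\max_{F\in V(X)}p(\Omega\setminus F).$$

This is the largest mass of true statements denied by a fact set consistent with the corpus. It is at most the missing mass $p(U)$, and equals it for the arbitrary facts of Example 3.6(1).

**Theorem 5.1 (Repairing a model).** Let $X$ be a consistent corpus, let $\gamma>0$, and let $\mu$ be any distribution on $\Omega$, possibly trained on $X$. There is a random distribution $g$, whose law depends only on $\mathcal C,X,\mu,\gamma$, such that $\mathbb E\,g(\Omega\setminus F)\le\gamma$ for all $F\in V(X)$. Moreover, every realization of $g$ satisfies, for every distribution $p$,

$$\operatorname{Mis}(g,p)\le\operatorname{Mis}(\mu,p)+\frac{\eta(X,p)}\gamma,\qquad p(\{y:g(y)<\mu(y)\})\le\frac{\eta(X,p)}\gamma .$$

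*Proof.* For a distribution $Q$ on $V(X)$, let

$$S_Q=\{y:\Pr_{F\sim Q}[y\notin F]\le\gamma\}.$$

These sets form a finite family $\mathcal S$. Each contains $O$, and Markov's inequality gives $p(\Omega\setminus S_Q)\le\eta(X,p)/\gamma$.

For $S\in\mathcal S$, define $g_S$ as follows. For each level set $B$ of $\mu$ that meets $S$, spread mass $\mu(B)$ uniformly on $B\cap S$. Spread the remaining mass uniformly on $S$. Then $g_S\ge\mu$ on $S$, which gives the second inequality. Also, $g_S$ is constant on each $B\cap S$ and vanishes outside $S$. By (2),

$$\operatorname{Mis}(g_S,p)\le p(\Omega\setminus S)+\sum_{B\in\mathcal B_\mu}(p(B)-\mu(B))_+ ,$$

which gives the first.

It remains to choose $S$. For every $Q$, the distribution $g_{S_Q}$ is supported on $S_Q$, so $\mathbb E_{F\sim Q}\,g_{S_Q}(\Omega\setminus F)\le\gamma$. By the minimax theorem for finite games, some random $S\in\mathcal S$ satisfies $\mathbb E\,g_S(\Omega\setminus F)\le\gamma$ for all $F\in V(X)$. Output $g_S$. ∎

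Suppose that $\mathcal C$ has VC dimension at most $v$, where $v\ge1$. The standard bound for consistent hypotheses (Blumer et al., 1989) gives, for every source and every $\varepsilon\in(0,1/2]$,

$$n\ge C\,\frac v\varepsilon\ln\frac1\varepsilon\quad\Longrightarrow\quad\mathbb E\,\eta(X,p)\le\varepsilon . \tag{5}$$

Consequently, $O(v\varepsilon^{-2}\ln(1/\varepsilon))$ training statements suffice to bring the expected hallucination rate of any model down to $\varepsilon$, while adding at most $\varepsilon$ to its expected miscalibration. This holds even when the missing mass is nearly one. It proves a precise form of Kalai and Vempala's suggestion about systematic facts.

Example 3.6(3) shows that bounded VC dimension is not necessary for avoiding hallucination. It characterizes a more demanding guarantee. A *phrasing* is a surjection $\phi:\Omega'\to\Omega$ from a finite set of sentences to their meanings. It induces the class $\mathcal C^\phi=\{\phi^{-1}(F):F\in\mathcal C\}$.

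**Corollary 5.2 (Independence of phrasing).** If $\mathcal C$ has VC dimension $v\ge1$, then for all $\gamma\in(0,1/2]$,

$$\lfloor v/4\rfloor\le\sup_\phi d_\gamma(\mathcal C^\phi)\le C\,\frac v\gamma\ln\frac1\gamma .$$

Hence the conditions of Theorem 3.7 hold for the family of all phrasings of classes in $\mathfrak F$ if and only if $\mathfrak F$ has bounded VC dimension.

The proof is in Appendix A.

## 6 Discussion

**Comparison with the Earlier Bounds.** Kalai and Vempala, and Das and Srivastava, prove high-probability bounds for each meta-distribution satisfying their assumptions. For regular, sparse facts, the Kalai–Vempala bound has much better constants than Theorem 4.1. Our main bounds are in expectation and concern the worst meta-distribution over a class. They apply to every class, and they nearly match on each one.

**Choices in the Definitions.** The lower bound tests calibration on a single set $\{y:g(y)<\tau\}$. The characterization is therefore unchanged if miscalibration is weakened to the largest discrepancy between $p$ and $g$ on such sets. Randomization is inessential once a meta-distribution is fixed. By averaging, some setting of the coins in Theorem 4.3 meets both bounds within a factor of two, in expectation under that meta-distribution.

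**Limitations.** We work with unprompted generation and a truthful corpus, and we make no claim of computational efficiency. We have not determined whether the logarithmic factors in Corollary 4.6 are necessary.

## 7 Conclusion

For arbitrary facts, innovation almost characterizes hallucination. For structured facts, a model may innovate without error and still be unable to combine calibration with a low hallucination rate. It can combine them exactly when safe innovation can cover most of the source. The substitution dimension determines when this is possible and, at a fixed calibration tolerance, the optimal hallucination rate up to logarithmic factors.

## Appendix A: Deferred Proofs

We repeatedly use the following consequence of Definition 3.1. If $\gamma\le1/2$ and $F\in V(z)$, every safe weighting has $w(\Omega)\le2w(F)$. Hence

$$\operatorname{cap}_\gamma(\Omega\mid z)\le2|F|. \tag{6}$$

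### A.1 Proofs for Example 3.6

In the first two examples, every tuple in $\Omega^K$ is consistent. By (6), all capacities are at most $2K$ and $4K$, respectively, and so are less than $|\Omega|/2$. Thus $\Omega^K$ is a cube. In the first example no cube has larger order, because every cube contains a consistent tuple with distinct entries.

In the third example, the perfect squares are shattered: take $m=r$ and let $E$ be any set of squares. Now consider a cube of order $d\ge2$, and let $b$ be the largest entry of any of its tuples. Choose a tuple with $x_j=b$, and choose $i\ne j$. Every $F\in V(x_{-i})$ omits at most $\sqrt b$ elements of $[b]$. If $b\ge\gamma^{-2}$, then $\mathbf 1_{[b]}$ is safe and covers $N_i(x)$, a contradiction. Since some tuple has distinct entries, $d\le b<\gamma^{-2}$. ∎

### A.2 Proof of Lemma 4.4

The spanning step is due to Hanneke et al. (2026), and the counting step is due to Pabbaraju (2026). We may assume $k>d$. Identify $R$ with a set of real numbers and fix a nonempty $W'\subseteq W$. Call an exponent *heavy* if it is at least $\ell$, and *light* otherwise.

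**Spanning.** We claim that monomials in $t_1,\dots,t_k$ with at most $d$ heavy exponents span all real functions on $W'$.

Fix a set $I$ of $d+1$ coordinates. By hypothesis, the projection of $W'$ onto $I$ can be listed as $z^1,\dots,z^r$ so that $z^j$ lies on a line of $\{z^j,\dots,z^r\}$ with at most $\ell$ points. Let $i$ be the direction of this line, and define

$$P_j(t)=\prod_{i'\in I\setminus\{i\}}\ \prod_{a\in R\setminus\{z^j_{i'}\}}(t_{i'}-a)\ \cdot\prod_{z\ne z^j\text{ on this line}}(t_i-z_i).$$

This polynomial is nonzero at $z^j$, vanishes at all later points, and has degree less than $\ell$ in $t_i$. By triangularity, the $P_j$ span all functions on the projection.

Every monomial in the variables of $I$ therefore agrees on $W'$ with a combination of monomials in those variables, each with a light exponent in $I$. Given a monomial with more than $d$ heavy exponents, apply this to the factor formed by $d+1$ of its heavy variables. Each resulting monomial has fewer heavy exponents, and induction proves the claim.

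**Counting.** Choose a basis of $|W'|$ such monomials. Each has at least $k-d$ light exponents. Those that are light in coordinate $i$ restrict to polynomials of degree less than $\ell$ on every line in direction $i$. By linear independence, their number is at most $\sum_e\min(|e\cap W'|,\ell)$, where $e$ ranges over the lines of $W$ in that direction. Summing over directions gives

$$(k-d)|W'|\le\sum_{\text{all lines }e}\min(|e\cap W'|,\ell). \tag{7}$$

**Selection.** Build a flow network with an arc of capacity $k-d$ from the start vertex to each point of $W$. Add an arc of capacity one from each point to each of its lines, and an arc of capacity $\ell$ from each line to the sink. A cut with exactly the points $W'$ on the start side has capacity at least

$$(k-d)|W\setminus W'|+\sum_e\min(|e\cap W'|,\ell)\ge(k-d)|W|,$$

by (7). There is therefore an integral flow of value $(k-d)|W|$. Let each line select the points that send it flow. ∎

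### A.3 Proof of Proposition 4.7

Follow the proof of Theorem 4.1 with $\theta=1/2$, but draw $i$ uniformly from $\{2,\dots,d\}$ and give each scenario probability $1/2$. Let $\rho$ put mass $1/(2n)$ on each position $2,\dots,d$ and the remaining mass on position $1$. In Scenario II, let $p$ be the law of $x_j$ for $j\sim\rho$. In Scenario I, condition additionally on $j\ne i$, and draw $F\sim Q_e$ as before. Write $u_{S^\circ}$ for the output in Scenario I.

Suppose $\mathbb E\,g(H)\le\gamma/4$. Then $\mathbb E\langle u_{S^\circ},q_e\rangle\le\gamma/2$, so $\langle\mathbf 1_{S^\circ},q_e\rangle\le\gamma|S^\circ|$ with probability at least $1/2$. On this event, Lemma 4.2 shows that $S^\circ$ contains less than half of $N_e$. Hence $\Pr[x_i\notin S^\circ]\ge1/4$.

In Scenario II, position $i$ is never drawn with probability $(1-1/(2n))^n\ge1/2$. Its output $u_S$ therefore satisfies

$$\mathbb E\,p(\Omega\setminus S)\ge\frac{d-1}{2n}\Pr[x_i\notin S]\ge\frac{d-1}{16n}.$$

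By (3), the overall expected miscalibration is at least $(d-1)/(32n)$. Mixing in $u_F$ with a sufficiently small weight, as before, gives the stated constants. ∎

### A.4 Proof of Corollary 5.2

Every $\mathcal C^\phi$ has VC dimension $v$. Apply Theorem 5.1 to this class with $\mu=u_{\Omega'}$, which has zero miscalibration, and with hallucination parameter $\gamma/16000$. By (5), the resulting model has expected miscalibration at most $1/5$ on every source, for some $n=O(v\gamma^{-1}\ln(1/\gamma))$. Theorem 4.1 with $\theta=1/2$ and $\beta=1/20$ forces $d_\gamma(\mathcal C^\phi)<20n$.

For the lower bound, put $d=\lfloor v/4\rfloor$ and assume $d\ge1$. Let $J$ be a shattered set of size $v$. Give each element of $J$ exactly $k=|\Omega|$ phrasings, and give every other element one. Let $N=\phi^{-1}(J)$, so that $|N|=vk$.

Every tuple in $N^d$ is consistent. For $z\in N^{d-1}$, choose $F\in\mathcal C$ whose intersection with $J$ is exactly the set of meanings in $z$. Then $|\phi^{-1}(F)|<dk$, and (6) gives

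$$\operatorname{cap}_\gamma(N\mid z)<2dk\le|N|/2 .$$

Thus $N^d$ is a $(\gamma,1/2)$-cube of order $d$. ∎
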